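# Parity-Joining: A Consistent, Convex and Order-Independent Tree Method in Cubic Time, Given an Outgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Bryant proved that linearity, permutation equivariance and consistency determine the Neighbor-Joining (NJ) criterion for selecting a pair of taxa. The standard criteria for whole trees with these properties are NP-hard to minimize, and NJ is not an exact algorithm for any linear criterion: it can return the same tree for two distance matrices and a different tree for their average. We show that exactness and efficiency can be combined. Given one designated taxon (an outgroup), we construct a consistent $O(n^3)$ method that treats all other taxa symmetrically and has a convex set of inputs for each tree. No outgroup is needed when $n$ is a power of two, or for hierarchical clustering. We also construct a consistent linear criterion for whole trees, with the same symmetry. The method minimizes it exactly on suitably bounded integer data without ties, and a variant minimizes it on all data, in smoothed polynomial time.

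## 1 Introduction

The Neighbor-Joining method (Saitou and Nei, 1987) builds a tree from distances by amalgamating one pair of nodes at a time. Bryant (2005) showed that there is no freedom in the choice of pair: every selection criterion that is linear, permutation equivariant and consistent ranks pairs as NJ does.

The same three requirements can be placed on a criterion for selecting the whole tree. They are met by the minimum evolution criterion of Rzhetsky and Nei (1993) and by balanced minimum evolution, or BME (Pauplin, 2000; Desper and Gascuel, 2004). Both are NP-hard to minimize (Bastkowski et al., 2016; Fiorini and Joret, 2012), and recent exact approaches to BME use integer programming (Chindelevitch et al., 2026; Leahy and Skums, 2026). NJ is a greedy heuristic for BME (Gascuel and Steel, 2006). Hierarchical clustering is in a similar position, since the linear objectives of Dasgupta (2016) and Moulton et al. (2017) are NP-hard as well.

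Something is lost in passing from criterion to heuristic. If a tree minimizes a linear criterion for each of two distance matrices, it also does so for their average. We call a method with this property *convex*. It is the analogue of the reinforcement axiom in voting theory (Young, 1975). Eickmeyer et al. (2008) discovered that NJ is not convex, and pointed out the consequences for studies that combine genes. Two data sets can agree on every edge of the NJ tree and yet, taken together, reject it. In particular, no linear criterion has NJ as an exact algorithm.

This raises the question of whether a method that always returns a resolved tree can be, at the same time,

- consistent;
- independent of the order of the taxa, apart from ties;
- convex;
- computable in polynomial time.

NJ is not convex, BME is NP-hard, and methods that insert taxa one by one depend on the entire input order. To our knowledge, no method with all four properties was known, even for rooted trees or with an outgroup.

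Here we construct one, which we call *Parity-Joining* (PJ). It requires one designated taxon, except when the number of taxa is a power of two. It uses the reduction formula of NJ and has the same $O(n^3)$ running time. It escapes Bryant's theorem by selecting many pairs at once.

The idea is to make only those decisions that can be read off the topology of the final tree. The first pair chosen by NJ is not such a decision, since it depends on the edge lengths. However, a binary tree with an even number of leaves has exactly one pairing of its leaves by edge-disjoint paths, and this is the minimum weight perfect matching for any positive edge lengths. That fact is classical: the same path systems underlie the Hadamard methods of Hendy and Penny (1989), and Petrache and Züst (2014) study a duality between matchings and tree metrics. The paths cover the edges that cut off an odd number of leaves. We go on to the edges that cut off twice an odd number, then four times an odd number, and so on. Each stage is a parity problem of the kind solved by Edmonds and Johnson (1973). The key point is that optimality at one stage makes the relevant reduced distances non-negative at the next, for arbitrary input. This allows the solutions to be assembled into a tree.

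Adding up the costs of the stages with rapidly decreasing weights gives a linear estimate of a weighted tree length. We prove that this is a consistent criterion. PJ minimizes it exactly on integer data of suitably bounded size when no tie occurs. A variant minimizes it on every input, in expected polynomial time when the input is randomly perturbed. We do not claim a worst-case polynomial bound for minimizing the criterion on all inputs.

Section 2 defines the method and proves that it is consistent, with a safety radius independent of the number of taxa. Section 3 formalizes the four properties and proves that they hold. Section 4 treats the criterion, and Section 5 makes comparisons with other methods.

## 2 Definitions and notation

### 2.1 Trees, dissimilarities and levels

Our terminology follows Semple and Steel (2003). Let $X$ be a set of $n\ge4$ taxa. A *tree* will mean an unrooted tree with leaf set $X$ whose internal vertices have degree three. A *dissimilarity map* is a symmetric function $\delta:X\times X\to\mathbb R$ with zero diagonal, and $\|\delta\|=\max|\delta(x,y)|$.

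For a split $S=A|B$ of $X$, let $\delta_S(x,y)$ be $1$ if $S$ separates $x$ from $y$, and $0$ otherwise. Each edge of a tree $T$ gives a split. A map $d$ is *additive on* $T$ if $d=\sum_S w_S\delta_S$, where $S$ runs over the splits of $T$ and all edge lengths $w_S$ are positive. We extend $d$ to all vertices of $T$ by path length, and write $|\gamma|$ for the length of a path $\gamma$.

Fix any taxon $\rho$, the *outgroup*, and put $K=\lceil\log_2n\rceil$. Give $\rho$ *mass* $2^K-n+1$ and every other taxon mass $1$, so that the total mass is $2^K$. The outgroup will be used in no other way. If $n=2^K$ then all masses are $1$, and no taxon is distinguished.

The *level* of a split, or of the corresponding edge, is the integer $k$ for which the mass of one side is an odd multiple of $2^k$. The two sides give the same value, and $0\le k<K$.

The masses of the three branches at an internal vertex sum to $2^K$. It follows that two of the three incident edges have the same level and the third has a higher level. The edges of level $k$ therefore form vertex-disjoint paths, which we call the *strands* of level $k$. Each internal vertex lies on exactly two strands. It is interior to one and an endpoint of the other, and the latter has the higher level.

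Let $F_k$ be the forest formed by the leaves of $T$ and its strands of level less than $k$. A strand of level $k$ has its endpoints in two different components of $F_k$, and has no other vertex in $F_k$.

### 2.2 The Parity-Joining method

The method maintains a set of *nodes*, which initially are the taxa. A *link* is an unordered pair $uv$ of nodes, called its *ends*. A link that is selected becomes a new node, and its ends are retained.

Each node $u$ has a probability vector $\mu_u$ on $X$. For a taxon this is the point mass, and $\mu_{uv}=\frac12(\mu_u+\mu_v)$. Put

$$\delta(u,v)=\sum_{x,y\in X}\mu_u(x)\mu_v(y)\delta(x,y).$$

Let $h(x)=0$ for a taxon $x$, and let $h(uv)=\frac12\delta(u,v)$. The *cost* of the link $uv$ is

$$D(u,v)=\delta(u,v)-h(u)-h(v).\tag{1}$$

Thus $D=\delta$ on the taxa, and $D$ satisfies the NJ reduction formula

$$D(uv,z)=\tfrac12\big(D(u,z)+D(v,z)-D(u,v)\big).\tag{2}$$

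The cost of a collection of links is the sum of their costs.

**Rounds $0,\dots,K-1$.** The nodes are partitioned into *blocks*, which initially are singletons. The mass of a block is the mass of the taxa in it. At the start of round $k$ each block has mass divisible by $2^k$, and we call a block *odd* if its mass is not divisible by $2^{k+1}$. There is an even number of odd blocks. A node is *eligible* if it is not a taxon, or if it is a taxon that forms an odd block by itself.

In round $k$ we consider only links between eligible nodes in different blocks. A collection of these links is viewed as a multigraph whose vertices are the blocks. It is a *join* if

- **(J1)** the blocks of odd degree are exactly the odd blocks;
- **(J2)** no taxon is an end of more than one link;
- **(J3)** there are no cycles, where two parallel links count as a cycle.

Joins exist, since the odd blocks can be paired off. If there are no odd blocks, the only join is empty.

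PJ selects a join $J_k$ of minimum cost. The blocks in each component of $J_k$ are merged, and each selected link becomes a node in the block containing its ends. By (J1), each component contains an even number of odd blocks, so the new masses are divisible by $2^{k+1}$. After round $K-1$ there is a single block, and $n-1$ links have been selected.

**Round $K$.** Let $v=pq$ be a selected link. The selected links $vr_1,\dots,vr_t$ having $v$ as an end are the *attachments* of $v$. An *arrangement* orders the attachments of every such $v$ from $p$ to $q$. An order from $p$ to $q$ is identified with its reverse from $q$ to $p$. With the attachments indexed in this order, the cost of the arrangement is

$$\sum_{v=pq}\ \sum_{i<j}\big[\delta(p,q)+\delta(r_i,r_j)-\delta(p,r_j)-\delta(q,r_i)\big].\tag{3}$$

PJ selects an arrangement of minimum cost. This only requires sorting. Put

$$\kappa_v(r)=\delta(p,r)-\delta(q,r).$$

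The bracket in (3) is $\frac12(\kappa_v(r_i)-\kappa_v(r_j))$ plus an expression symmetric in $i$ and $j$. So (3) is minimized exactly when each sequence $\kappa_v(r_1),\dots,\kappa_v(r_t)$ is non-decreasing.

**The output.** For each selected link $v=pq$, take a path $\pi_v$ with one interior vertex for each attachment of $v$, in the chosen order. Identify the $p$-endpoint of $\pi_v$ with the leaf $p$ if $p$ is a taxon, and otherwise with the interior vertex of $\pi_p$ that belongs to the attachment $v$. Do the same for $q$. The output is the union of these paths.

Any sequence of joins $J_0,\dots,J_{K-1}$ followed by an arrangement will be called a *history*, whether or not its costs are minimal.

**Lemma 1** *The construction above is a bijection from histories to trees. The paths $\pi_v$ with $v\in J_k$ are the strands of level $k$, and the blocks at the start of round $k$ correspond to the components of $F_k$.*

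**Proof**
Given a history, add its paths round by round. By (J3) we always have a forest whose components correspond to the blocks, so the final graph is connected and acyclic. Each taxon is an end of exactly one selected link, and all other vertices have degree three. The output is therefore a tree.

Delete an edge of $\pi_v$, where $v\in J_k$, and consider either side of the resulting split. It contains the round $k$ blocks on one side of $v$ in its component of $J_k$. By (J1), an odd number of these are odd. The rest of that side is a union of blocks from the start of round $k+1$, whose masses are divisible by $2^{k+1}$. So the edge has level $k$. Paths from the same round are vertex-disjoint, so they are the strands of level $k$. The history can thus be read off the tree.

Conversely, let $T$ be any tree, and suppose that its strands of level less than $k$ arise from joins $J_0,\dots,J_{k-1}$. An endpoint of a strand of level $k$ is either an isolated leaf of $F_k$ or an interior vertex of a unique strand of $F_k$. Each such strand therefore names a link.

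All edges leaving a component $C$ of $F_k$ have level at least $k$, and the mass of $C$ is $2^K$ minus the masses beyond those edges. Hence $C$ is odd exactly when an odd number of strands of level $k$ end in $C$. This gives (J1), and shows that the taxa used are eligible. Conditions (J2) and (J3) hold because $T$ is a tree. By induction all the strands arise from joins, and the order of the vertices along the strands supplies the arrangement. □

### 2.3 Consistency of PJ

The next result shows that PJ has safety radius at least $\frac18$, in the sense of Atteson (1999).

**Theorem 1** *Let $d$ be additive on a (binary) tree $T$ whose shortest internal edge has length $w$. If $\|\delta-d\|<w/8$, then PJ applied to $\delta$ has a unique optimal choice in every round and returns $T$.*

**Proof**
We show that each choice in the history of $T$ is uniquely optimal, given the earlier ones. All costs are computed from $d$ until we say otherwise.

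Let $u=pq$ be a link in this history. The supports of $\mu_p$ and $\mu_q$ lie in the two blocks that $u$ connected. Hence

$$\text{the path from }x\text{ to }y\text{ contains }\pi_u\text{ whenever }\mu_p(x)\mu_q(y)>0.\tag{4}$$

For a node $u$ and a vertex $z$ of $T$, put $f_u(z)=\sum_x\mu_u(x)d(x,z)-h(u)$. When $u=pq$,

$$f_u(z)=\sum_{x,y}\mu_p(x)\mu_q(y)\cdot\tfrac12\big(d(x,z)+d(y,z)-d(x,y)\big).$$

This is the average distance from $z$ to the paths in (4), so $f_u$ vanishes on $\pi_u$. We also have

$$f_u(z)\ge w/2\quad\text{for every internal vertex }z\text{ not on }\pi_u.\tag{5}$$

To see this, let $a$ be the vertex of $\pi_u$ nearest to $z$, and let $e$ be the first edge from $a$ towards $z$. The vertex $a$ is internal, so each path in (4) that avoids $e$ is at distance $d(a,z)\ge w$ from $z$. If $a$ is interior to $\pi_u$, all these paths avoid $e$. Otherwise $a$ is, say, the $p$-endpoint of $\pi_u$, and $e$ is an edge of $\pi_p$. By (4) applied to $p$, exactly half of $\mu_p$ lies beyond $e$. This proves (5).

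Now fix $k<K$, and let $\ell=uv$ be any link allowed in round $k$. Let $\gamma_\ell$ be the shortest path between the two corresponding components of $F_k$, with endpoints $z$ and $z'$. From (1),

$$D(u,v)=|\gamma_\ell|+c_\ell,\qquad\text{where }c_\ell=f_u(z)+f_v(z')\ge0.\tag{6}$$

If $\ell\in J_k$, then $\gamma_\ell=\pi_\ell$ and $c_\ell=0$.

Suppose that $\ell\notin J_k$. Let $a_\ell$ count the strands of level $k$ that share an edge with $\gamma_\ell$, and let $b_\ell$ count the edges of $\gamma_\ell$ whose level is not $k$. These $b_\ell$ edges are internal. Indeed, an external edge lies on $\gamma_\ell$ only if its leaf is an end of $\ell$, and the edge of an eligible taxon has level $k$. We claim that

$$c_\ell+b_\ell w\ge\tfrac w4(1+a_\ell).\tag{7}$$

Strands of level $k$ are vertex-disjoint, so $a_\ell\le b_\ell+1$. This gives (7) if $b_\ell\ge1$. If $b_\ell=0$, then $\gamma_\ell=\pi_{\ell^*}$ for some $\ell^*\in J_k$, and $a_\ell=1$. Some end of $\ell$, say $u$, differs from the end $u^*$ of $\ell^*$ in the same block. This block is not a singleton, so neither node is a taxon. The only strands through $z$ are $\pi_{u^*}$ and $\pi_{\ell^*}$. Hence (5) gives $c_\ell\ge w/2$, and (7) holds again.

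Let $J\ne J_k$ be another join. Each side of an edge of level $k$ contains an odd number of odd blocks, so by (J1) that edge lies on $\gamma_\ell$ for some $\ell\in J$. Consequently the paths $\gamma_\ell$ with $\ell\in J\setminus J_k$ cover the strands belonging to $J_k\setminus J$. By (6) and (7),

$$\operatorname{cost}(J)-\operatorname{cost}(J_k)\ \ge\sum_{\ell\in J\setminus J_k}(c_\ell+b_\ell w)\ \ge\ \frac w4\sum_{\ell\in J\setminus J_k}(1+a_\ell)\ \ge\ \frac w4\,|J\triangle J_k|.$$

Replacing $d$ by $\delta$ changes the cost of a link by at most $2\|\delta-d\|<w/4$. So $J_k$ is the unique minimum for $\delta$.

Finally, let $v=pq$ have attachments $vr_1,\dots,vr_t$ at consecutive interior vertices $z_1,\dots,z_t$ of $\pi_v$. By (4) applied to $vr_i$, the support of $\mu_{r_i}$ lies in the branch leaving $\pi_v$ at $z_i$. For $d$ we therefore have

$$\kappa_v(r_{i+1})-\kappa_v(r_i)=2d(z_i,z_{i+1})\ge2w.$$

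Replacing $d$ by $\delta$ changes this difference by less than $w/2$, so the arrangement of $T$ is also the unique minimum. □

## 3 Convexity in polynomial time

To allow for ties, we let a *method* $M$ assign a non-empty set $M(\delta)$ of trees to every dissimilarity map. We require $M(\delta)$ to consist of a single tree whenever $\delta$ lies outside some fixed finite union of hyperplanes. The four properties in the introduction are formalized as follows.

**(M1)** $M$ is *consistent*. If $d$ is additive on $T$, then $M(d)=\{T\}$.

**(M2)** $M$ is *equivariant, given the outgroup*. Relabeling $\delta$ by a permutation of $X$ that fixes $\rho$ relabels $M(\delta)$ by the same permutation.

**(M3)** $M$ is *convex*. If $T\in M(\delta)\cap M(\delta')$ and $\lambda,\lambda'>0$, then $T\in M(\lambda\delta+\lambda'\delta')$. If in addition $M(\delta)=\{T\}$, then $M(\lambda\delta+\lambda'\delta')=\{T\}$.

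**(M4)** $M$ is *efficient*. A member of $M(\delta)$ can be found in polynomial time for every $\delta$.

Let $\mathrm{PJ}(\delta)$ be the set of trees that PJ can return, over all ways of breaking ties. Our main result is

**Theorem 2** *For every $n\ge4$ and every choice of outgroup, PJ is a method satisfying (M1)–(M4). It uses $O(n^3)$ arithmetic operations on every input. If $n$ is a power of two, PJ does not depend on the outgroup and is equivariant under all permutations of $X$.*

Theorem 1 gives (M1). The statements about equivariance hold because the definition of PJ refers to the taxa only through their distances and masses. We prove the rest in three steps. The first describes the inputs that give a particular tree, the second shows that (J3) can be ignored during optimization, and the third reduces each round to a matching problem.

For $0\le k\le K$, let $L_T^k(\delta)$ be the cost of the choice made in round $k$ of the history of $T$. This is a linear function of $\delta$. For $T'\ne T$, let $k$ be the first round in which the two histories differ, and put

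$$g_{T,T'}=L^k_{T'}-L^k_T.\tag{8}$$

**Claim 1** *We have $T\in\mathrm{PJ}(\delta)$ exactly when $g_{T,T'}(\delta)\ge0$ for all $T'\ne T$, and $\mathrm{PJ}(\delta)=\{T\}$ exactly when all these inequalities are strict. No form $g_{T,T'}$ is identically zero.*

By Lemma 1, PJ can return $T$ only by following the history of $T$. Every partial history can be completed, so the forms (8) compare each choice in this history with all of its alternatives. An equally good alternative can be continued optimally, and then yields a different tree. This proves the first statement. By Theorem 1, each $g_{T,T'}$ is positive at any distance additive on $T$. ∘

It follows that ties are confined to finitely many hyperplanes, and that (M3) holds.

**Claim 2** *Let $k<K$, and suppose that joins of minimum cost were selected in all rounds before round $k$. Then at the start of round $k$:*

*(i) $D(u,v)\ge0$ whenever $u$ and $v$ are in different blocks and neither is a taxon;*

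*(ii) every multiset of allowed links satisfying (J1) and (J2) contains a join of no greater cost.*

First, (i) implies (ii). An eligible taxon is a block of degree at most one, so it lies on no cycle. Every cycle therefore has non-negative cost, and deleting a cycle preserves (J1) and (J2).

Statement (i) is vacuous for $k=0$. Suppose that it holds in round $k$, and that $J_k$ has minimum cost. By (ii), $J_k$ has minimum cost among all multisets satisfying (J1) and (J2). Consider two nodes, neither of them a taxon, that lie in different blocks after round $k$.

If both existed before round $k$, their distance is non-negative by hypothesis.

If one is a new node $uv$ and the other is an old node $z$, replace $uv$ in $J_k$ by $uz$ and $vz$. This preserves (J1) and (J2), and by (2) it changes the cost by $2D(uv,z)$. So $D(uv,z)\ge0$.

If both are new, say $uv$ and $u'v'$, we may replace them by $uu',vv'$ or by $uv',vu'$. Neither replacement lowers the cost. The sum of the two changes is

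$$D(u,u')+D(v,v')+D(u,v')+D(v,u')-2D(u,v)-2D(u',v'),$$

which equals $4D(uv,u'v')$ by (2). This proves (i) for the next round. ∘

**Claim 3** *Under the hypothesis of Claim 2, a join of minimum cost can be found in $O(n^2+b^3)$ operations, where $b$ is the number of blocks.*

Form the complete graph on those blocks that contain an eligible node, representing each edge by a cheapest link. For each pair of odd blocks, find a cheapest path between them that has no singleton block in its interior. By Claim 2(i), edges between non-singleton blocks have non-negative cost. All these paths can therefore be found in $O(b^3)$ operations, by computing shortest paths among the non-singleton blocks and then allowing a singleton at either end.

Using these path costs, find a minimum cost perfect matching of the odd blocks. This takes $O(b^3)$ operations (Edmonds, 1965; Lawler, 1976). The links on the matched paths form a multiset satisfying (J1) and (J2). Deleting cycles as in Claim 2 gives a join whose cost is at most that of the matching.

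Conversely, any join is a forest, so its links can be partitioned into paths that pair off its vertices of odd degree. By (J2), no singleton block is interior to one of these paths. Every join thus costs at least as much as the matching. ∘

In round $k$ we have $b\le2^{K-k}<2n/2^k$, so the rounds $k<K$ take $O(n^3)$ operations in total. There are $2n-1$ nodes, so maintaining the tables of $\delta(u,v)$ and $D(u,v)$, and sorting the attachments, takes $O(n^2)$ more. This proves Theorem 2. □

We record the values of the costs on additive data. If $d$ is additive on $T$ and $k<K$, then (6) shows that $L_T^k(d)$ is the total length of the edges of level $k$. Also $L_T^K(d)=0$. Indeed, taxa $x,x_i,x_j,y$ taken from the supports of $\mu_p,\mu_{r_i},\mu_{r_j},\mu_q$ in (3) form the quartet $xx_i|x_jy$, so that

$$d(x,y)+d(x_i,x_j)=d(x,x_j)+d(y,x_i).$$

Write $L_T=(L_T^0,\dots,L_T^K)$, and let $\mathbf e_0,\dots,\mathbf e_K$ be the unit vectors. Varying a single edge length gives

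$$L_T(\delta_S)=\mathbf e_s\quad\text{if }S\text{ is a split of }T\text{ with level }s.\tag{9}$$

**Corollary 1** *On any set $Y$ of at least three objects there is a hierarchical clustering method that is convex, is equivariant under all permutations of $Y$, and uses $O(|Y|^3)$ operations. It always returns a rooted binary tree, and it recovers every rooted binary tree with positive, clock-like edge lengths from its ultrametric.*

**Proof**
Add a new object $\rho$ with $\delta(\rho,y)=0$ for all $y\in Y$. Apply PJ, delete $\rho$, and root the tree at its neighbor. The extension of $\delta$ is linear and symmetric in $Y$, so Theorem 2 gives convexity, equivariance and the running time.

The split $\{\rho\}|Y$ belongs to every tree. By (9), adding a constant to all the distances from $\rho$ changes none of the forms (8). If $\delta$ is an ultrametric as in the statement, a large constant makes its extension additive on the correct tree, and Theorem 1 applies. Every rooted binary tree has such an ultrametric, so ties remain confined to finitely many hyperplanes. □

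## 4 The criterion minimized by PJ

For $\varepsilon>0$, define

$$\Lambda_T(\delta)=\sum_{k=0}^K\varepsilon^kL_T^k(\delta).\tag{10}$$

If $d$ is additive on $T$, then (9) gives

$$\Lambda_T(d)=\sum_S\varepsilon^{\operatorname{level}(S)}w_S.$$

So $\Lambda_T$ estimates a tree length in which each edge is weighted according to its level. It satisfies the analogues, for whole trees, of Bryant's three conditions.

**Theorem 3** *Let $0<\varepsilon\le1/(4n^4)$.*

*(a) The criterion $\Lambda$ is linear in $\delta$. It is equivariant under the permutations fixing the outgroup, and under all permutations if $n$ is a power of two. It is consistent: if $d$ is additive on $T$, then $T$ is the unique minimizer for $d$.*

*(b) If $\delta$ is integer-valued and $\|\delta\|\le1/(4n^4\varepsilon)$, then every minimizer belongs to $\mathrm{PJ}(\delta)$. In particular, if PJ meets no tie, it returns the unique minimizer.*

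*(c) Let $\varepsilon=(2n)^{-3n}$. There is an algorithm that finds a minimizer for every $\delta$. If the $\binom n2$ distances are independent random variables in $[0,1]$ with densities at most $\phi$, its expected number of arithmetic operations is $O(n^5+\phi)$.*

Part (a) places no restriction on the ratios of the edge lengths. For the value of $\varepsilon$ in (c), the coefficients of $\Lambda$ have $O(n\log^2n)$ bits, and (b) covers integer data with up to $\Theta(n\log n)$ bits per entry. Part (c) is a smoothed analysis in the sense of Spielman and Teng (2004). The bounded density model, and the use of a gap between the best solution and its competitors, follow Beier and Vöcking (2006).

Linearity and equivariance are immediate. For the rest, we first compare $\Lambda$ with the lexicographic order on the vectors $L_T$, and then examine one split at a time.

**Claim 4** *The coefficients of each $L_T^k$ are integer multiples of $\theta=4^{1-K}>n^{-2}$. If $L_T(\delta)$ and $L_{T'}(\delta)$ agree in all coordinates before the $k$th, then*

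$$\Lambda_{T'}(\delta)-\Lambda_T(\delta)\ge\varepsilon^k\big(L^k_{T'}(\delta)-L^k_T(\delta)-4n^2\varepsilon\|\delta\|\big).\tag{11}$$

If a node $u$ is selected in round $j$, the entries of $\mu_u$ are multiples of $2^{-j-1}$. An end of a selected link is a taxon or was itself selected by round $K-2$. For two such ends $u,v$, the coefficients of $\delta(u,v)$ are therefore multiples of $\theta$, and those of $h(u)$ are multiples of $2\theta$. The first statement follows from (1) and (3).

There are $n-1$ selected links, each with cost at most $2\|\delta\|$ in absolute value. There are $n-2$ attachments in all, one for each internal vertex. Hence

$$\sum_k|L_T^k(\delta)|\le\Big(2(n-1)+4\tbinom{n-2}2\Big)\|\delta\|\le2n^2\|\delta\|,$$

and (11) follows. ∘

For $\delta$ as in (b) we have $4n^2\varepsilon\|\delta\|<\theta$. By Claim 4, $\Lambda$ then ranks trees exactly as the lexicographic order ranks the vectors $L_T(\delta)$. A lexicographic minimizer satisfies all the inequalities of Claim 1. This proves (b).

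**Claim 5** *For every tree $T$ and every split $S$ of level $s$, the vector $L_T(\delta_S)$ is lexicographically at least $\mathbf e_s$.*

Color the two sides of $S$ black and white, and compute all costs from $\delta=\delta_S$. A node is *pure* if the support of its probability vector has one color, and a block is *pure* if its taxa have one color. Other nodes and blocks are *mixed*.

Suppose that $r$ is pure, and let $\beta(u)$ be the probability that $\mu_u$ gives to the opposite color. Then $h(r)=0$ and $\delta(u,r)=\beta(u)$. For $u=pq$ we have $h(u)=\frac12(\beta(p)+\beta(q))-\beta(p)\beta(q)$. Therefore

$$D(u,r)=\begin{cases}\beta(u)&\text{if }u\text{ is a taxon},\\ \beta(p)\beta(q)&\text{if }u=pq.\end{cases}\tag{12}$$

So a link with a pure end has non-negative cost. A link between pure nodes costs $0$ if their colors agree and $1$ if they differ.

We follow the history of $T$. At each round we assume that all earlier coordinates agree with $\mathbf e_s$, and show that the next coordinate is at least that of $\mathbf e_s$.

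For $k\le s$, all blocks at the start of round $k$ are pure, and $L^k_T$ counts the links between different colors. Thus $L_T^k\ge0$. In round $s$ an odd number of the black blocks are odd, so $L_T^s\ge1$. If equality holds, exactly one link $v^*$ joins different colors, and afterwards there is exactly one mixed block.

Let $s<k<K$, and suppose that there is exactly one mixed block. Every link then has an end in a pure block, so $L^k_T\ge0$. If equality holds, all links in the round cost zero. Links between pure blocks then join equal colors, so there is still exactly one mixed block.

It remains to show that $L_T^K\ge0$ when every link other than $v^*$ costs zero. Fix $v=pq$ with attachments $vr_1,\dots,vr_t$. We show that each of its brackets in (3) is non-negative.

Suppose first that $v=v^*$. Then $p$ and $q$ are pure and have opposite colors. Each $r_i$ is pure, since $v^*$ always lies in the only mixed block. Let $\beta_i$ be $0$ if $r_i$ has the color of $p$, and $1$ otherwise. The bracket equals

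$$1+|\beta_i-\beta_j|-\beta_j-(1-\beta_i)=|\beta_i-\beta_j|+\beta_i-\beta_j\ge0.$$

Now suppose that $v\ne v^*$. One end of $v$ is pure, say $q$, and we may take it to be black. We show that at most one of $p,r_1,\dots,r_t$ fails to be pure black.

Since $D(p,q)=0$, equation (12) shows that $\mu_p$ gives black a probability of at least $\frac12$. By (12) again, $D(v,r)>0$ for any pure white node $r$. So $r_i$ is pure black unless $vr_i=v^*$ or $r_i$ is mixed. Call these attachments *exceptional*. If there are none, only $p$ can fail to be pure black.

If there is an exceptional attachment, the block of $v$ is pure at the start of the round that selects it, and mixed at the end of that round. Hence $p$ is pure black, and all exceptional attachments of $v$ are selected in this one round. If it is round $s$, the only one is $v^*$. In a later round, two of them would be parallel links to the mixed block, contrary to (J3).

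Thus at least three of $p,q,r_i,r_j$ are pure black. Both $\delta(p,q)+\delta(r_i,r_j)$ and $\delta(p,r_j)+\delta(q,r_i)$ equal the probability of white at the fourth node, and the bracket is zero. ∘

We can now prove consistency. Let $d=\sum_Sw_S\delta_S$ be additive on $T$, and let $T'\ne T$. Each $\delta_S$ satisfies the hypothesis of (b), so $\Lambda$ ranks trees lexicographically on $\delta_S$. By (9) and Claim 5,

$$\Lambda_{T'}(\delta_S)\ge\Lambda_T(\delta_S)\quad\text{for every split }S\text{ of }T,$$

with equality only if $L_{T'}(\delta_S)=L_T(\delta_S)$. Equality for all these splits would give $L_{T'}(d)=L_T(d)$, whereas $g_{T,T'}(d)>0$ by Theorem 1 and Claim 1. Hence $\Lambda_{T'}(d)>\Lambda_T(d)$, which proves (a).

For (c), we use convexity to certify the answer. Run PJ on $\delta$ to obtain a tree $T$, and put $\tau=4n^4\varepsilon\|\delta\|$. Run PJ again on each of the $n(n-1)$ maps obtained by changing one distance by $\pm\tau$. If every run returns $T$, output $T$. Otherwise evaluate $\Lambda$ on all $N=(2n-5)!!$ trees.

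Suppose that every run returns $T$, and let $T'\ne T$. By Claim 1, $g_{T,T'}(\delta)\ge\tau|c|$ for every coefficient $c$ of $g_{T,T'}$. Some coefficient is non-zero, so

$$g_{T,T'}(\delta)\ge\tau\theta\ge4n^2\varepsilon\|\delta\|.$$

By (11), $T$ minimizes $\Lambda$. The algorithm is therefore always correct.

Now let the input be random, so that $\tau\le4n^4\varepsilon$. By Claim 1, exhaustive search is needed only if one of the at most $N^2$ forms $g$ in (8) satisfies $|g(\delta)|\le4n^4\varepsilon|c|$, where $c$ is a coefficient of $g$ with largest absolute value. For a given $g$, condition on all distances except the one with coefficient $c$. That distance must fall in an interval of length $8n^4\varepsilon$. Exhaustive search thus occurs with probability at most $8n^4\varepsilon\phi N^2$.

The search takes $O(n^2N)$ operations. Since $N\le(2n)^{n-3}$, its expected cost is $O(n^6\varepsilon N^3\phi)=O(\phi)$. The runs of PJ take $O(n^5)$ operations. This proves (c), and with it Theorem 3. □

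## 5 Discussion

Familiar methods satisfy three of the conditions (M1)–(M4), and their failures help to explain the construction.

NJ satisfies (M1), (M2) and (M4), but not (M3), as Eickmeyer et al. (2008) showed. For a small example, take $X=\{1,\dots,5\}$, write $\delta_{xy}$ for the map of the split that separates $\{x,y\}$ from the rest, and let

$$\delta=10\delta_{12}+13\delta_{23}+7\delta_{34},\qquad\delta'=7\delta_{12}+13\delta_{23}+10\delta_{34}.$$

For both maps NJ returns the tree with neighboring pairs $\{1,2\}$ and $\{3,4\}$, although it selects a different pair first in the two cases. For their average it joins $2$ and $3$. The difficulty is that one tree has several histories, which Lemma 1 rules out for PJ.

Rooting alone does not remove this difficulty. On four objects, let the distances for the pairs $12,23,34$ be $1,2,4$, and let all others be $10$. UPGMA returns the clusters $\{1,2\}$ and $\{3,4\}$. It does the same when the three distances are $4,2,1$, but on the average of the two maps it begins with $\{2,3\}$.

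Exact BME satisfies (M1)–(M3), but not (M4) unless P = NP. Greedy insertion under the balanced criterion (Desper and Gascuel, 2002) satisfies (M1), (M3) and (M4). There each tree has a unique history because an order has been imposed on all the taxa. Theorem 2 shows that distinguishing one taxon is enough.

The first round of PJ has a uniqueness property like the one Bryant found for NJ. Let $n$ be even, and consider a linear score for perfect matchings that is equivariant under all permutations. The stabilizer of a matching has just two orbits on pairs of taxa. The score is therefore a multiple of the weight of the matching, plus a term common to all matchings. If it is to single out the pairing by edge-disjoint paths on additive data, the multiple must be positive.

Convexity has direct statistical consequences. If several gene distance matrices give the same PJ tree, so does every weighted average of them. This includes concatenation for uncorrected distances, although not for distances corrected non-linearly after concatenation. Also, if $d$ is additive on $T$ and $Z$ is any random error, the probability that $\mathrm{PJ}(d+\sigma Z)=\{T\}$ cannot increase with $\sigma\ge0$. We make no claim that PJ is more accurate than NJ. Our bound of $\frac18$ on its safety radius is below the optimal value $\frac12$ attained by NJ (Atteson, 1999), and the weights in (10) were chosen for tractability.

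Two questions remain open. The first is whether the outgroup can be removed for unrooted trees with an arbitrary number of taxa. For odd $n$ there is no perfect matching with which to begin. The second is whether some consistent linear criterion can be minimized in worst-case polynomial time on all inputs, including those with ties.
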